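\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1}\quad}

\begin{document}
\title{A Dichotomy for Testing the Solvability of Estimated Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
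This paper determines when inference on a system of linear inequalities with
estimated coefficients can dispense with all assumptions on ranks, condition
numbers and the size of solutions. The answer depends only on whether the
estimation errors satisfy a linear identity of a particular kind, which we call
a triangular dependence. If they do not, one linear program gives a uniformly
valid test that detects every alternative at a distance of order $N^{-1/2}$
from the null. It also gives confidence bounds that approach their best possible
limit at rate $N^{-1/2}$, and it decides in polynomial time which alternatives
are testable. If they do, all three conclusions fail for some systems with that
error structure. Valid confidence bounds can be limited to an arbitrarily slow
polynomial rate, and testability is coNP-hard to decide. Unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, every valid polynomial-time test has trivial
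worst-case power against alternatives at a fixed distance from the null, at
every sample size, even when the number of estimated coefficients is bounded.
\end{abstract}

\section{Introduction}

Bounds and specification tests in partially identified models frequently lead to
the hypothesis
\begin{equation}\label{eqH}
H_0:\theta\in\Theta_0,\qquad
\Theta_0=\{\theta\mid b(\theta)\le A(\theta)\eta\ \text{ for some }\eta\in\R^d\},
\end{equation}
where $A(\theta)\in\R^{p\times d}$ and $b(\theta)\in\R^p$ are affine in a vector
$\theta$ that is estimated from $N$ observations.

For known $A$, uniformly valid tests are given by \citet{ARP}, \citet{CS} and
\citet{FSST}. \citet{GM} (GM) observe that in this case the number of
deterministic restrictions is immaterial, provided that the number of estimated
components is bounded. For estimated $A$, they obtain uniform validity from
bounds on a condition number of $A$ and on the size of a solution. They show
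that without such bounds some alternatives escape every valid test, and they ask
for computationally feasible procedures that assume less. The tests of
\citet{CSS} and \citet{BPSSTT} rely on rank conditions instead. \citet{BM}
obtain uniform validity from known bounds on the unknowns, but must solve a
nonconvex program in each bootstrap draw.

Suppose that no condition of this type is imposed. Three questions then arise.
How fast can valid confidence bounds for a linear function of $\eta$ converge?
Can one tell which alternatives are testable? Can a valid test with good power
be computed?

In this paper we show that one algebraic condition settles all three. The
condition does not involve the unknown value of $A$. It concerns the linear
space of matrices in which the estimation error lies, which the researcher knows
from the way the system was written down. We call this space \emph{tame} if it
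has no triangular dependence (Definition \ref{defTame}). We then consider all
systems formed from blocks with a given error space and from arbitrary
deterministic restrictions. Theorem \ref{thmEq} gives the following
classification.

\begin{center}\small
\begin{tabular}{p{3.7cm}p{5.0cm}p{5.9cm}}
\toprule
& Tame: every system & Not tame: worst case\\
\midrule
Valid confidence bounds & rate $N^{-1/2}$ & rate $N^{-1/(2J)}$, with $J$ arbitrarily large\\[2pt]
Deciding testability & polynomial time & coNP-hard\\[2pt]
Valid polynomial-time tests & detect all alternatives at distance of order $N^{-1/2}$
& trivial power at a fixed distance, for every $N$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$\\
\bottomrule
\end{tabular}
\end{center}

There is no intermediate case. The two hardness results need only four blocks,
so the number of estimated coefficients stays bounded and only the deterministic
part of the system grows. Thus GM's observation that deterministic restrictions
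are harmless extends to estimated $A$, for computationally feasible tests,
exactly when the error space is tame. Both cases occur in practice. One of GM's
two applications has a tame error space and the other does not.

The closest earlier result on testability is Lemma 3.3 of \citet{BPSSTT}. It
describes the closure of the null when every coefficient of a system of
equations varies freely and the unknowns lie in a known polyhedron. GM's
Proposition A.1 treats a fully estimated system of inequalities. Both settings
are tame. We allow any pattern of known entries and any linear relations among
the estimated ones. The link between the closure of the null and testability
goes back to \citet{BS} and \citet{Rom}, and the use of a modulus of continuity
to find rates goes back to \citet{DL}.

The main step on the positive side is a description of the errors that a tame
block can produce (Proposition \ref{propInt}). For separately perturbed entries
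it reduces to the theorem of \citet{OP}. It has the form of the interpolation
theorems of \citet{Lan} and \citet{Hop} for operator algebras. We turn it into
one linear program by combining the disjunctive relaxation of \citet{BCC} with
the plank theorem of \citet{Ball}. An approximation factor that is linear in the
dimension, as ours is, was obtained for the componentwise distance to
singularity by \citet{Rump}. The main step on the negative side is that
\emph{any} triangular dependence lets a linear system express a bilinear
inequality (Lemma \ref{lemGad}). We then adapt a reduction of \citet{Mat}. That
repeated and unrepeated perturbations behave differently is familiar from robust
control \citep{Doy}, and structured perturbations of conic systems are studied
by \citet{Lew}.

Section \ref{secEx} defines tameness and gives examples. Section \ref{secTP}
describes the procedure, and Section \ref{secMain} states the main results. The
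appendix contains the proofs.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of
a matrix, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the usual vector norms. For
$\theta=(\theta_1,\dots,\theta_k)$ with $\theta_i\in\R^m$, let
$\|\theta\|_*=\max_i\|\theta_i\|$. If $\cL$ is a space of matrices, $y$ a vector
and $F$ a subspace, then $\cL y=\{Ty\mid T\in\cL\}$, and $\cL F$ is the span of
the spaces $\cL y$, $y\in F$. We set $\sup\emptyset=-\infty$ and
$\inf\emptyset=+\infty$.

\section{Motivating examples}\label{secEx}

An \emph{error structure} is a linear map $L:\R^m\to\R^{r\times n}$, scaled so
that $\|L(\vartheta)\|\le\|\vartheta\|$. Its range is denoted by $\cL$. An
\emph{$L$-system with $k$ blocks} is a system \eqref{eqH} in which
\begin{equation}\label{eqSys}
M(\theta):=[\,A(\theta)\ \ {-b(\theta)}\,]=M_0+\sum_{i=1}^kR_i\,L(\theta_i)\,C_i
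\end{equation}
for known matrices $M_0,R_i,C_i$ of any conformable sizes. Every affine system
has this form with $k=1$ for a suitable $L$. Several blocks arise when the same
quantities are estimated in several covariate cells or periods. Equalities are
written as pairs of inequalities.

\begin{definition}\label{defTame}
A \emph{triangular dependence} of $L$ is a list of pairs
$(y_i,\lambda_i)\in\R^n\times\R^r$, $i=1,\dots,q$, with $q\ge2$, such that none
of the linear functions $\tau_i(\vartheta)=\lambda_i^\top L(\vartheta)y_i$ is
identically zero, and for all $\vartheta$,
\begin{equation}\label{eqTri}
\lambda_i^\top L(\vartheta)y_j=0\quad\text{whenever }j<i,
\qquad\text{and}\qquad\sum_{i=1}^q\tau_i(\vartheta)=0 .
\end{equation}
We call $L$ \emph{tame} if it has no triangular dependence.
\end{definition}

In words, take linear combinations of rows and of columns so that the error
matrix becomes triangular. Tameness requires the nonzero errors on the diagonal
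to be linearly independent. It depends on $L$ only through $\cL$. The vectors
$y_i$ in a triangular dependence are linearly independent, so $q\le n$.

Tameness passes from $L$ to the error structure
$\theta\mapsto\sum_iR_iL(\theta_i)C_i$ of every $L$-system. Indeed, given a
triangular dependence of the latter, choose a block $i$ on which $\tau_1$ is not
zero. The pairs $(C_iy_j,R_i^\top\lambda_j)$ satisfy \eqref{eqTri} for $L$, and
those with a nonzero diagonal term form a triangular dependence of $L$.

\subsection{Tame error structures}

\begin{example}\label{exRank}
The scalar structure $L(\vartheta)=\vartheta$ is tame. Hence so is every space
spanned by matrices of rank one. This covers any pattern of known and separately
estimated entries, in equalities or inequalities. It covers the specification of
\citet{CSS}, in which the error is a known matrix times an unrestricted one. It
also covers GM's marginal treatment effect application (their Example 2.3),
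where the estimated entries can be given their own parameters equation by
equation.
\end{example}

\begin{example}\label{exGMM}
Suppose that $\cL y=\R^r$ for every $y\ne0$. This holds when the moment vector
has a nonsingular variance at every nonzero $y$. Then \eqref{eqTri} forces
$\lambda_2=0$, so $L$ is tame. Such a space need not contain any matrix of rank
one, as the matrices
$\left(\begin{smallmatrix}\vartheta_1&-\vartheta_2\\\vartheta_2&\vartheta_1\end{smallmatrix}\right)$
show.
\end{example}

\subsection{Error structures that are not tame}

\begin{example}\label{exMIV}
Suppose that one estimated quantity occupies positions $(i,j)$ and $(i',j')$,
and that position $(i',j)$ is known. Then $(e_j,e_i)$ and $(e_{j'},-e_{i'})$ form
a triangular dependence. This happens in GM's monotone instrument application
(their Example 2.4). There $P(T=1\mid Z=1)$ multiplies $E[Y(0)\mid T=1,Z=1]$ in
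one restriction and $E[Y(1)\mid T=1,Z=1]$ in another, and the second restriction
does not involve $Y(0)$.
\end{example}

\begin{example}
Repetition alone does not decide the matter. The coefficient matrix
$E[XX^\top]$ of a set of normal equations has a symmetric error. Symmetric
matrices are spanned by matrices $vv^\top$, so this structure is tame. If $X$
consists of an intercept and at least one other regressor, the $(1,1)$ entry is
known. Example \ref{exMIV} then applies to positions $(2,1)$ and $(1,2)$, and the
structure is not tame.
\end{example}

\begin{remark}
Dependences of every length must be considered. The upper triangular $q\times q$
matrices of trace zero have the dependence $y_i=\lambda_i=e_i$. They have no
shorter one. The reason is that a singular matrix orthogonal to this space is
orthogonal to all upper triangular matrices, and these form a tame space.
\end{remark}

\section{Testing procedure}\label{secTP}

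Let $S(\theta)=\{\eta\mid b(\theta)\le A(\theta)\eta\}$, and let
$S(\theta,\epsilon)$ be the union of the sets $S(\theta')$ over
$\|\theta'-\theta\|_*\le\epsilon$. Projecting a confidence ball for $\theta$
gives the set $S(\hat\theta,\hat\epsilon)$, which is generally not convex. For
tame $L$ we replace it by a polyhedron.

Let $\cE=\{\cL y\mid y\in\R^n\}$. For $E\in\cE$, let
$V_E=\{y\mid\cL y\subseteq E\}$, and let $P_E$ and $Q_E$ be the orthogonal
projections on $E^\perp$ and $V_E^\perp$. Since
$P_EL(\vartheta)=P_EL(\vartheta)Q_E$, every $w=L(\vartheta)y$ with
$\|\vartheta\|\le\epsilon$ satisfies
\begin{equation}\label{eqInt}
\|P_Ew\|_\infty\le\epsilon\,\|Q_Ey\|_1\qquad\text{for all }E\in\cE .
\end{equation}
Under tameness there are finitely many of these conditions, and they are
sufficient up to a constant.

\begin{proposition}\label{propInt}
Let $L$ be tame. Then $\cE$ is finite, and there is a constant $C_0$ such that,
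for all $y$, $w$ and $\epsilon>0$, condition \eqref{eqInt} implies
$w=L(\vartheta)y$ for some $\|\vartheta\|\le C_0\epsilon$.
\end{proposition}

Write $x=(\eta,t)\in\R^{d+1}$. List the nonzero rows of all the matrices
$Q_EC_i$ as linear functions $f_1,\dots,f_K$ of $x$, and let $I(i,E)$ index those
that come from $Q_EC_i$. Thus $K\le kn|\cE|$. Given $(\theta,\epsilon)$ and
$u\in\R^K_+$, let $X(u)$ be the set of $x$ for which there exist
$w_1,\dots,w_k$ with
\begin{equation}\label{eqX}
t\ge0,\qquad M(\theta)x+\sum_iR_iw_i\ge0,\qquad
\|P_Ew_i\|_\infty\le\epsilon\sum_{j\in I(i,E)}u_j\quad\text{for all }i,E .
\end{equation}
Let $\cP(\theta,\epsilon)$ be the set of $\eta$ for which, with $x=(\eta,1)$,
there exist $u\in\R^K_+$ and $z^1,\dots,z^K\in\R^{d+1}$ such that
\begin{equation}\label{eqLP}
x\in X(u),\qquad\text{and}\qquad
z^j\in X(u),\quad x-z^j\in X(u),\quad f_j(2z^j-x)\ge u_j\quad\text{for all }j .
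\end{equation}
Once the vectors $w_i$ are written out, \eqref{eqLP} is a linear system that
consists of $2K+1$ copies of \eqref{eqX} and $K$ further inequalities.

Given an estimator $\hat\theta$ and a confidence radius $\hat\epsilon>0$, put
$\hat\cP=\cP(\hat\theta,\hat\epsilon)$. We \emph{reject $H_0$ if $\hat\cP$ is
empty}. For a parameter of interest $g^\top\eta$, we report the upper confidence
bound
\[
\hat U=\sup\{g^\top\eta\mid\eta\in\hat\cP\}.
\]
Lower bounds are obtained from $-g$. Each computation is one linear program. The
next result shows what is lost by convexifying.

\begin{proposition}\label{propSand}
Let $L$ be tame and $C=6C_0n|\cE|$. For every $L$-system with $k$ blocks, every
$\theta$ and every $\epsilon>0$,
\[
S(\theta,\epsilon)\ \subseteq\ \cP(\theta,\epsilon)\ \subseteq\
\operatorname{conv}S(\theta,Ck\epsilon).
\]
\end{proposition}

\begin{remark}
The systems in Example \ref{exRank} can be written with scalar blocks. Condition
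\eqref{eqInt} is then $|w|\le\epsilon|y|$, and the proof gives $C=6$. In Example
\ref{exGMM}, condition \eqref{eqInt} is $\|w\|_\infty\le\epsilon\|y\|_1$. The
procedure never uses the value of $C_0$.
\end{remark}

\section{Uniform validity and power}\label{secMain}

We first record what a valid procedure can hope to achieve. Define
\[
\rho(\theta)=\inf_{\theta'\in\Theta_0}\|\theta-\theta'\|_*,\qquad
\omega(\theta,\epsilon)=\sup\{g^\top\eta\mid\eta\in S(\theta,\epsilon)\},\qquad
U^+(\theta)=\lim_{\epsilon\downarrow0}\omega(\theta,\epsilon).
\]
The upper end of the identified set is $U(\theta)=\omega(\theta,0)\le U^+(\theta)$.

Fix $\alpha\in(0,1)$. Our lower bounds are stated in the \emph{Gaussian model}
$\hat\theta\sim\mathcal N(\theta,I/N)$, $\theta\in\R^{mk}$. In that model a test
is \emph{valid} if it rejects with probability at most $\alpha$ at every
$\theta\in\Theta_0$. An upper bound $\bar U$ is \emph{valid} if
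$P_\theta(\bar U\ge U(\theta))\ge1-\alpha$ for every $\theta$.

\begin{lemma}\label{lemBench}
In the Gaussian model, a valid test has power at most
$\alpha+\sqrt{kN}\rho(\theta)/2$ at $\theta$. A valid upper bound satisfies
$P_\theta(\bar U\ge\omega(\theta,\epsilon))\ge1-\alpha-\sqrt{kN}\epsilon/2$ for
all $\theta$ and $\epsilon>0$.
\end{lemma}

Accordingly, we call $\theta$ \emph{testable} if $\rho(\theta)>0$. Letting
$\epsilon\downarrow0$ shows that every valid bound also covers $U^+(\theta)$. So
$U^+(\theta)$ is the best limit that valid bounds can have. It equals
$U(\theta)$ when, for instance, $S(\theta)$ is nonempty and bounded.

For statements about computation, $L$ is fixed and has algebraic entries. The
input is the list of matrices in \eqref{eqSys}, with entries in a fixed real
number field.\footnote{We take the field to contain the entries of $L$, together
with those of the $P_E$ and $Q_E$ if $L$ is tame, or of a shortest triangular
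dependence if it is not. By the Tarski--Seidenberg transfer principle, these can
be taken algebraic. The rationals suffice in all our examples. Linear programs
over a fixed real number field are solvable in polynomial time \citep{Bel}.}
A \emph{polynomial-time test} is a randomized algorithm that may read the binary
digits of $\hat\theta$ and that, for each $N$, runs in time polynomial in the
length of the input. The hypothesis $\mathrm{NP}\not\subseteq\mathrm{BPP}$ says
that no randomized polynomial-time algorithm decides satisfiability.

\subsection{Tame error structures}

Let $\mathcal Q$ be a class of data-generating processes (DGPs), and write
$\theta=\theta(Q)$. Our only assumption concerns the estimator.

\begin{assumption}\label{assEst}
\begin{enumerate}[i)]
\item $\liminf_{N\to\infty}\inf_{Q\in\mathcal Q}
Q(\|\hat\theta-\theta\|_*<\hat\epsilon)\ge1-\alpha$.
\item $\sqrt N\|\hat\theta-\theta\|_*$ and $\sqrt N\hat\epsilon$ are bounded in
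probability, uniformly over $\mathcal Q$.
\end{enumerate}
\end{assumption}

This allows dependent data and singular or unknown variances. In the Gaussian
model, $\hat\epsilon=(\sqrt m+\sqrt{2\log(k/\alpha)})/\sqrt N$ gives coverage at
least $1-\alpha$ for every $N$.

\begin{theorem}\label{thmTame}
Let $L$ be tame, and suppose that Assumption \ref{assEst} holds. Then for every
$L$-system with $k$ blocks:
\begin{enumerate}[i)]
\item On the event $\|\hat\theta-\theta\|_*<\hat\epsilon$, we have
$S(\theta)\subseteq\hat\cP$ and $U^+(\theta)\le\hat U$ for all $g$. Hence the
test and the bounds are asymptotically valid, uniformly over $\mathcal Q$ and
over all such systems.
\item The test rejects whenever
$\rho(\theta)>\|\hat\theta-\theta\|_*+Ck\hat\epsilon$. Hence its power tends to
one along every sequence of systems and DGPs with $\sqrt N\rho(\theta)\to\infty$.
\item At every DGP for which $U^+(\theta)$ is finite,
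$\max\{\hat U-U^+(\theta),0\}=O_p(N^{-1/2})$.
\item A point $\theta$ is testable if and only if $\cP(\theta,\epsilon)$ is empty
for some $\epsilon>0$. Given the system and $\theta$, this can be decided in
polynomial time, even when $k$ is part of the input.
\end{enumerate}
\end{theorem}

\begin{remark}
The constant $C$ depends on $L$ alone. It does not depend on $p$, $d$, the known
coefficients, the conditioning of $A(\theta)$, or the size of the solutions.
Compare part ii) with Lemma \ref{lemBench}. In the Gaussian model with bounded
$k$, the test reaches a given power, at each alternative of each system, with a
bounded multiple of the sample size that the best valid test for that
alternative would need. When $k$ grows, the distance it requires is of order
$k\sqrt{(\log k)/N}$.
\end{remark}

\subsection{Error structures that are not tame}

\begin{theorem}\label{thmWild}
Suppose that $L$ has a triangular dependence, and consider the Gaussian model.
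There is a constant $c_0>0$, depending only on $L$, such that the following hold.
\begin{enumerate}[i)]
\item For each integer $J\ge1$ there are an $L$-system with $2J+1$ blocks, a
vector $g$ and a constant $c>0$ with these properties. The system is solvable at
every $\theta$. At $\theta=0$, the parameter $g^\top\eta$ is point identified and
$U(0)=U^+(0)=0$. Yet for every $N$, every valid upper bound satisfies
\[
P_0\bigl(\bar U\ge c\,N^{-1/(2J)}\bigr)\ge(1-\alpha)/2 .
\]
\item It is coNP-hard to decide whether the alternative $\theta=0$ of an
$L$-system with four blocks is testable.
\item Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix any $N$ and any
$\gamma>0$. Let a polynomial-time test be valid for all $L$-systems with four
blocks. Then there is such a system with $\rho(0)\ge c_0$ for which the power of
the test at $\theta=0$ is below $\alpha+\gamma$. The same holds within the class
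of systems whose deterministic restrictions imply $\|\eta\|\le1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The obstruction in part i) is statistical, and no amount of computation removes
it. It does not conflict with the $N^{-1/2}$ intervals that \citet{BM} obtain for
every linear program with a finite value, because validity at that level of
generality is pointwise. The obstruction in part iii) is purely computational.
For any $L$, the test that rejects when $\rho(\hat\theta)>\hat\epsilon$ is valid
and detects all alternatives at a distance of order $N^{-1/2}$.
\end{remark}

\begin{remark}
Any system can be made tame by giving each estimated entry its own parameter. The
procedure of Section \ref{secTP} is then valid for the original problem. If
$\eta$ has known bounds, the enlarged null is closed, so the test is also
consistent against every fixed alternative. What is given up is the information
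in the relations among the entries. Part iii) shows that this information can be
decisive and that no polynomial-time test can always use it.
\end{remark}

\subsection{The dichotomy}

\begin{theorem}\label{thmEq}
In the Gaussian model, the following are equivalent.
\begin{enumerate}[(a)]
\item $L$ is tame.
\item For every $L$-system and every $g$, there are valid upper bounds whose
excess over $U^+(\theta)$ is $O_p(N^{-1/2})$ wherever $U^+(\theta)$ is finite.
\end{enumerate}
If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, they are also equivalent to each of the
following.
\begin{enumerate}[(a)]\setcounter{enumi}{2}
\item Testability in $L$-systems can be decided in polynomial time.
\item For every $k$ there is a polynomial-time test that is valid for all
$L$-systems with $k$ blocks and whose power tends to one uniformly over these
systems and over $\{\theta\mid\rho(\theta)\ge c\}$, for each $c>0$.
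\end{enumerate}
\end{theorem}

This answers GM's question about weakening their assumption on the condition
number and on the size of solutions. For tame errors, both parts of the
assumption can be dropped while keeping uniform validity, polynomial-time
computation and the $N^{-1/2}$ rate. For all other errors, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, keeping only the bound on solutions leaves no
valid polynomial-time test that is uniformly consistent.

\section{Conclusion}

Assumption-free inference on estimated linear systems is governed by one
algebraic property of the estimation error. Two qualifications should be kept in
mind. First, our procedure is based on projection. Its rates are optimal for
bounded $k$, but it is conservative, and we make no optimality claim for its
constants or for its dependence on $k$. Second, the negative results are
worst-case statements about the systems that share an error structure. A
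particular application with a triangular dependence may be easy. Finding
restrictions on the deterministic part of such systems that restore tractability
is a natural next step.

\appendix
\section{Proofs of Theorems \ref{thmTame}, \ref{thmWild} and \ref{thmEq}}

\begin{proof}[Proof of Theorem \ref{thmTame}]
We prove the four parts in turn.

\step{1} On the stated event, $S(\theta,\delta)\subseteq S(\hat\theta,\hat\epsilon)$
for all small $\delta\ge0$. The latter set lies in $\hat\cP$ by Proposition
\ref{propSand}. The event does not depend on the system, so part i) follows.

\step{2} Let $e_N=\|\hat\theta-\theta\|_*+Ck\hat\epsilon$, which is
$O_p(N^{-1/2})$ uniformly over $\mathcal Q$. Proposition \ref{propSand} gives
\begin{equation}\label{eqOuter}
\hat\cP\subseteq\operatorname{conv}S(\theta,e_N).
\end{equation}
The right side is empty if $\rho(\theta)>e_N$. This proves part ii).

\step{3} Fix $\theta$ with $U^+(\theta)$ finite, and let
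$v(\epsilon)=\sup\{g^\top\eta\mid\eta\in\cP(\theta,\epsilon)\}$. By Proposition
\ref{propSand},
\[
\omega(\theta,\epsilon)\le v(\epsilon)\le\omega(\theta,Ck\epsilon).
\]
So $v(\epsilon)\to U^+(\theta)$, and $v$ is finite near zero. The coefficients of
\eqref{eqLP} are affine in $\epsilon$. A finite value of a linear program is
attained at a basic solution of its dual. By Cramer's rule, $v(\epsilon)$
therefore equals one of finitely many rational functions of $\epsilon$. Since $v$
is semialgebraic, it agrees with a single one of them on an interval
$(0,\epsilon_1)$. A rational function with a finite limit at zero extends
smoothly to zero. Hence there is $D<\infty$ with
$\omega(\theta,\epsilon)\le U^+(\theta)+D\epsilon$ for all small $\epsilon$. By
\eqref{eqOuter}, $\hat U\le\omega(\theta,e_N)$, and part iii) follows.

\step{4} The equivalence in part iv) is immediate from Proposition
\ref{propSand}. By Farkas' lemma, the solvability of a linear system depends only
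on the signs of the minors of its augmented matrix. For \eqref{eqLP}, these
minors are polynomials in $\epsilon$. Their degrees, and the encoding lengths of
their coefficients, are bounded by a polynomial in the input length. By Cauchy's
bound on roots, there is a polynomially bounded $\ell$ such that none of them has
a root in $(0,2^{-\ell}]$ unless it vanishes identically. Thus
$\cP(\theta,\epsilon)$ is empty for all $\epsilon$ in this interval or for none.
As $\cP(\theta,\epsilon)$ increases with $\epsilon$, the point $\theta$ is
testable if and only if $\cP(\theta,2^{-\ell})$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmWild}]
We use the constant $c_0$, the vector $\vartheta^\circ$ and the two-block
subsystem $G(a,z;a',z')$ of Lemma \ref{lemGad}. Each occurrence of $G$ has its
own blocks and auxiliary unknowns. Recall from the lemma that
$\tau_q(\vartheta^\circ)=1$.

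\step{1} We prove part i). Take unknowns $\psi,s,z_0,\dots,z_J$, let
$g^\top\eta=\psi$, and impose
\begin{gather*}
0\le\psi\le s\le1,\qquad z_0\ge s,\qquad z_J\le\tau_q(\theta_0)\,z_0,\\
z_l\ge0\quad\text{and}\quad G(\psi,z_l;s,z_{l-1})\qquad(l=1,\dots,J).
\end{gather*}
Here $\theta_0$ is the parameter of one further block, which enters through
$\tau_q(\theta_0)z_0=\lambda_q^\top L(\theta_0)(z_0y_q)$. The zero vector is a
solution for every $\theta$.

Consider a solution at a point with $\|\theta\|_*\le c_0$. Lemma \ref{lemGad}
gives $\psi z_{l-1}\le sz_l\le z_l$, so $\psi^Jz_0\le z_J\le\tau_q(\theta_0)z_0$.
If $z_0=0$, then $\psi=0$. In either case,
$\psi\le|\tau_q(\theta_0)|^{1/J}$. Hence $\psi$ is point identified at
$\theta=0$, and $U(0)=U^+(0)=0$.

Conversely, let $\psi>0$ be small. Set $s=1$, $z_l=(2\psi)^lz_0$ and
$\theta_0=(2\psi)^J\vartheta^\circ$. Then $\psi/z_l<s/z_{l-1}$. For large $z_0$,
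all these ratios are below $(2\psi)^J$. Lemma \ref{lemGad} then supplies a
solution at a point with $\|\theta\|_*\le(2\psi)^J\|\vartheta^\circ\|$. Since
$\omega(0,\cdot)$ is nondecreasing, there is $c'>0$ with
$\omega(0,\epsilon)\ge c'\epsilon^{1/J}$ for $0<\epsilon\le1$. Now apply Lemma
\ref{lemBench} with $\epsilon=(1-\alpha)/\sqrt{kN}$ and $k=2J+1$.

\step{2} We associate a system with each instance of 3-SAT. The encoding by a
parabola follows \citet{Mat}. Take unknowns $\xi_1,\dots,\xi_\nu\in[0,1]$, where
$\xi_1=1$ and the others stand for the Boolean variables. Represent a literal by
$\xi_i$ or $1-\xi_i$, and require the three literals of each clause to sum to at
least one. For $j<i$, add an unknown $\xi_{ij}$ with $\xi_{ij}\ge0$ and
$\xi_{ij}\ge\xi_i+\xi_j-1$. Define
\[
Y_1=\sum_i9^i\xi_i,\qquad
Y_2=\sum_i9^{2i}\xi_i+2\sum_{j<i}9^{i+j}\xi_{ij},
\]
so that $Y_1\ge9$ and $Y_2\ge81$. Finally, add unknowns $z_0\ge1$ and $z_1\ge0$,
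and impose
\[
G(Y_2-1,z_1;Y_1,z_0)\qquad\text{and}\qquad G(1,z_0;Y_1,z_1).
\]
This is an $L$-system with four blocks and polynomial encoding length. The point
$\theta=0$ is an alternative, since there \eqref{eqG1} and \eqref{eqG2} would
give $0\ge h_q\ge z_0\ge1$.

\step{3} We show that $\rho(0)\ge c_0$ if the formula is unsatisfiable. Suppose
that the system has a solution at a point with $\|\theta\|_*\le c_0$. Lemma
\ref{lemGad} gives $(Y_2-1)z_0\le Y_1z_1$ and $z_1\le Y_1z_0$. Hence
$Y_2-Y_1^2\le1$.

Put $d_i=\min\{\xi_i,1-\xi_i\}$. Then $\xi_i(1-\xi_i)\ge d_i/2$, and
\[
\xi_i\xi_j-\xi_{ij}\le\min\{\xi_i\xi_j,\,(1-\xi_i)(1-\xi_j)\}\le d_i .
\]
Since $\sum_{j<i}9^j\le9^i/8$, we obtain
\[
1\ge Y_2-Y_1^2=\sum_i9^{2i}\xi_i(1-\xi_i)-2\sum_{j<i}9^{i+j}(\xi_i\xi_j-\xi_{ij})
\ge\frac14\sum_i9^{2i}d_i .
\]
So $d_i\le4/81$ for all $i$. Each clause has a literal of value at least $1/3$,
and this literal must be within $4/81$ of one. Rounding $\xi$ therefore satisfies
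the formula.

\step{4} We show that $\rho(0)=0$ if the formula is satisfiable. Let $\xi$ be a
satisfying assignment and $\xi_{ij}=\xi_i\xi_j$, so that $Y_2=Y_1^2$. For
$0<\epsilon\le\min\{1,c_0/\|\vartheta^\circ\|\}$, set
\[
z_0=Y_1/\epsilon,\qquad z_1=\bigl(Y_1-1/(2Y_1)\bigr)z_0 .
\]
Then $Y_1/z_1\le Y_1/z_0=\epsilon$. Moreover,
\[
\frac{Y_1}{z_0}-\frac{Y_2-1}{z_1}=\frac1{2z_1},\qquad
\frac{Y_1}{z_1}-\frac1{z_0}=\frac1{2Y_1z_1},
\]
and both differences are at least $\epsilon/(2Y_1^3)$. By Lemma \ref{lemGad}, the
system has a solution at a point with
$\|\theta\|_*\le\epsilon\|\vartheta^\circ\|$. Since $Y_1\le9^{\nu+1}$, all
coordinates of this solution lie in $[0,B]$, where
$B=(4q\,9^{3\nu+3}/\epsilon)^q$. Letting $\epsilon\downarrow0$ gives $\rho(0)=0$.
Together with Step 3, this proves part ii).

\step{5} We prove part iii). It is enough to treat the class with
$\|\eta\|\le1$. Fix a rational $\epsilon$ as in Step 4 with
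$\sqrt N\epsilon\|\vartheta^\circ\|\le\gamma/2$. Add to the system the
restrictions that each of its $d$ unknowns lies in $[0,B]$, and then divide $b$
by $Bd$. The division rescales the solutions and leaves $\Theta_0$ unchanged. The
new system has polynomial encoding length, and its deterministic restrictions
imply $\|\eta\|\le1$. It has $\rho(0)\ge c_0$ if the formula is unsatisfiable,
and $\rho(0)\le\epsilon\|\vartheta^\circ\|$ otherwise.

Suppose that a valid polynomial-time test has power at least $\alpha+\gamma$ at
zero whenever $\rho(0)\ge c_0$. Run it on this system with simulated data
$\hat\theta\sim\mathcal N(0,I/N)$. The digits that it reads can be generated in
polynomial time to within total variation $\gamma/8$. For an unsatisfiable
formula, it rejects with probability at least $\alpha+7\gamma/8$. For a
satisfiable formula, it rejects with probability at most $\alpha+5\gamma/8$, by
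Lemma \ref{lemBench}. A constant number of repetitions then decides 3-SAT with
error probability below $1/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmEq}]
If $L$ is tame, apply Theorem \ref{thmTame} with the Gaussian radius given after
Assumption \ref{assEst}. To obtain rational input, round each coordinate of
$\hat\theta$ to a nearest multiple of $1/N$, add $\sqrt m/N$ to the radius, and
round the radius up to a multiple of $1/N$. This gives (b), (c) and (d). If $L$
is not tame, then parts i) (with $J=2$), ii) and iii) of Theorem \ref{thmWild}
rule out (b), (c) and (d), respectively.
\end{proof}

\section{Supporting Propositions and Lemmas}

We use three standard facts of real algebraic geometry \citep[see][]{BCR}. A
semialgebraic set is a finite union of connected $C^1$ manifolds. A semialgebraic
family of nonempty sets has a semialgebraic selection. A semialgebraic function
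of $\delta>0$ is monotone near zero, and so has a limit in $[-\infty,\infty]$.

\begin{proof}[Proof of Proposition \ref{propInt}]
Step 1 restates tameness as a surjectivity property. Steps 2 and 3 deduce the two
claims from it.

\step{1} Let $y_1,\dots,y_q$ be any vectors. Put $F_0=\{0\}$ and
$F_i=\operatorname{span}(y_1,\dots,y_i)$. Let $H_i$ be the orthogonal complement
of $\cL F_{i-1}$ in $\cL F_i$, and let $\Pi_i$ be the orthogonal projection on
$H_i$. We claim that the linear map
\begin{equation}\label{eqOnto}
\vartheta\mapsto\bigl(\Pi_1L(\vartheta)y_1,\dots,\Pi_qL(\vartheta)y_q\bigr)
\end{equation}
is onto $H_1\times\dots\times H_q$.

If not, there are $\lambda_i\in H_i$, not all zero, with
$\sum_i\lambda_i^\top L(\vartheta)y_i=0$ for all $\vartheta$. Since
$\lambda_i\perp\cL F_{i-1}$, both conditions in \eqref{eqTri} hold. If
$\lambda_i\ne0$, then $\tau_i\ne0$, because otherwise $\lambda_i$ would be
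orthogonal to $\cL F_i$, which contains it. So there are at least two indices
with $\lambda_i\ne0$, and the corresponding pairs form a triangular dependence.
This is a contradiction.

\step{2} We show that $\cE$ is finite. Let $T(y)$ be the matrix of the map
$\vartheta\mapsto L(\vartheta)y$. It is linear in $y$ and has range $\cL y$.
Cover $\R^n$ by finitely many connected $C^1$ manifolds on each of which $T(y)$
has constant rank. It suffices to show that $\cL y(s)$ is constant along every
$C^1$ curve $y(s)$ in one of them.

Fix a point $y$ of such a curve, with velocity $\dot y$. Because the rank is
constant, any $\vartheta\in\ker T(y)$ extends to a $C^1$ curve
$\vartheta(s)\in\ker T(y(s))$. Differentiating $T(y(s))\vartheta(s)=0$ gives
\begin{equation}\label{eqKer}
L(\vartheta)y=0\quad\Longrightarrow\quad L(\vartheta)\dot y\in\cL y .
\end{equation}
Apply Step 1 to $(y_1,y_2)=(y,\dot y)$. Every element of $H_2$ equals
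$\Pi_2L(\vartheta)\dot y$ for some $\vartheta$ with $L(\vartheta)y=0$. By
\eqref{eqKer}, $H_2=\{0\}$. That is, $\cL\dot y\subseteq\cL y$.

Let $\Pi(s)$ be the orthogonal projection on $\cL y(s)$, which is $C^1$ in $s$.
Differentiating $(I-\Pi)T(y)=0$ gives $\dot\Pi\,T(y)=(I-\Pi)T(\dot y)=0$. Thus
$\dot\Pi\Pi=0$, and $\Pi\dot\Pi=0$ by transposition. Since $\Pi=\Pi^2$, it
follows that $\dot\Pi=\dot\Pi\Pi+\Pi\dot\Pi=0$. Hence $\cE$ is finite.

We note a consequence. Any subspace $F$ is covered by the finitely many
subspaces $V_{\cL y}$, $y\in F$. It therefore lies in one of them, and for that
$y$ we have $\cL F=\cL y$. So
\begin{equation}\label{eqLF}
\cL F\in\cE\quad\text{and}\quad F\subseteq V_{\cL F}\qquad\text{for every subspace }F.
\end{equation}

\step{3} By scaling $w$, we may take $\epsilon=1$. Let $\mathcal W$ be the set of
pairs $(y,w)$ that satisfy \eqref{eqInt}. It is semialgebraic by Step 2. Taking
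$E=\cL y$ shows that $w\in\cL y$ on $\mathcal W$. Hence
$\mu(y,w)=\min\{\|\vartheta\|\mid L(\vartheta)y=w\}$ is a finite semialgebraic
function on $\mathcal W$. We must show that it is bounded.

Suppose not. Then there is a semialgebraic curve $(y(\delta),w(\delta))$ in
$\mathcal W$ along which $\mu\to\infty$ as $\delta\downarrow0$. In particular,
$y(\delta)\ne0$ for small $\delta$. Near zero we can write
\[
y(\delta)=\sum_{i=1}^q\phi_i(\delta)\,y_i,\qquad\phi_i(\delta)\ne0,\qquad
\phi_{i+1}(\delta)/\phi_i(\delta)\to0,
\]
with constant vectors $y_i$. To see this, take a basis of the real span of the
germs of the coordinates of $y(\delta)$. The ratio of any two basis elements has
a limit, so one of them, $\phi_1$, has maximal order. Subtract multiples of
$\phi_1$ from the others to make them $o(\phi_1)$, and repeat with the others.

Use the notation of Step 1 for these $y_i$. Since $y(\delta)\in F_q$, equations
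\eqref{eqInt} and \eqref{eqLF} give
$w(\delta)\in\cL F_q=H_1\oplus\dots\oplus H_q$. With $E=\cL F_{i-1}$, they also
give
\[
\|\Pi_iw(\delta)\|\le\|P_Ew(\delta)\|\le\sqrt r\,\|Q_Ey(\delta)\|_1
=O(|\phi_i(\delta)|),
\]
because $Q_Ey_j=0$ for $j<i$. The equation $L(\vartheta)y(\delta)=w(\delta)$ is
therefore equivalent to
\[
\Pi_iL(\vartheta)y_i+\sum_{j>i}\frac{\phi_j(\delta)}{\phi_i(\delta)}\,
\Pi_iL(\vartheta)y_j=\frac{\Pi_iw(\delta)}{\phi_i(\delta)},\qquad i=1,\dots,q .
\]
The right sides are bounded. The left sides define linear maps into
$H_1\times\dots\times H_q$ that converge to the surjective map \eqref{eqOnto}.
These maps have uniformly bounded right inverses for small $\delta$. So $\mu$ is
bounded along the curve, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propSand}]
The set $\{(x,u)\mid u\ge0,\ x\in X(u)\}$ is a convex cone. Also, $X(u)$ contains
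zero and increases with $u$.

\step{1} Let $\eta\in S(\theta')$ with $\|\theta'-\theta\|_*\le\epsilon$. Put
$x=(\eta,1)$ and $u_j=|f_j(x)|$. By \eqref{eqInt}, the vectors
$w_i=L(\theta_i'-\theta_i)C_ix$ show that $x\in X(u)$. Let $z^j=x$ if
$f_j(x)\ge0$, and $z^j=0$ otherwise. Then \eqref{eqLP} holds, which proves the
first inclusion.

\step{2} Let $x=(\eta,1)$, $u$ and $z^1,\dots,z^K$ satisfy \eqref{eqLP}. Put
$v^j=2z^j-x$. Then $x\pm v^j\in X(2u)$ and $f_j(v^j)\ge u_j$. For $a\in\R^K$ with
$\|a\|_1\le1$, define
\[
x^\pm=x\pm\tfrac12\sum_ja_jv^j
=\bigl(1-\tfrac12\|a\|_1\bigr)x+\sum_j\tfrac12|a_j|
\bigl(x\pm\operatorname{sign}(a_j)v^j\bigr).
\]
The second expression shows that $x^\pm\in X(3u/2)$, and that the last
coordinates satisfy $t^\pm\ge1/2$.

On $\R^K$ with the norm $\|\cdot\|_1$, the functional
$\varphi_j(a)=f_j(\sum_la_lv^l)$ has norm at least $u_j$. Apply Lemma
\ref{lemBall} to the functionals with $u_j>0$, listing each twice, with centers
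$2f_j(x)$ and $-2f_j(x)$. (If $u=0$, take $a=0$.) We obtain $a$ such that
\[
|f_j(x^\pm)|=\tfrac12\,|\varphi_j(a)\pm2f_j(x)|\ge\frac{u_j}{4K}
\qquad\text{for all $j$ and both signs.}
\]

\step{3} Fix a sign, and let $w_1,\dots,w_k$ be vectors showing that
$x^\pm\in X(3u/2)$. By Step 2,
\[
\|P_Ew_i\|_\infty\le6K\epsilon\,\|Q_EC_ix^\pm\|_1\qquad\text{for all }i,E .
\]
Since $K\le kn|\cE|$, Proposition \ref{propInt} gives $w_i=L(\delta_i)C_ix^\pm$
with $\|\delta_i\|\le Ck\epsilon$. Thus $M(\theta+\delta)x^\pm\ge0$. Writing
$x^\pm=t^\pm(\eta^\pm,1)$, we have $\eta^\pm\in S(\theta,Ck\epsilon)$. Finally,
$x=(x^++x^-)/2$ expresses $\eta$ as a convex combination of $\eta^+$ and
$\eta^-$, with weights $t^+/2$ and $t^-/2$.
\end{proof}

For the next lemma, suppose that $L$ is not tame, and fix a triangular dependence
of minimal length $q$. The functions $\tau_1,\dots,\tau_{q-1}$ are linearly
independent, since a relation among them would give a shorter dependence. Hence
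there is $\vartheta^\circ$ with $\tau_i(\vartheta^\circ)=-1/(q-1)$ for all $i<q$,
and then $\tau_q(\vartheta^\circ)=1$. Choose $c_0>0$ so that
\begin{equation}\label{eqc0}
\sum_{j>i}|\lambda_i^\top L(\vartheta)y_j|\le\tfrac12\qquad
\text{for all $i$ and all }\|\vartheta\|\le c_0 .
\end{equation}

Let $a,z,a',z'$ be affine functions of the unknowns. The subsystem $G(a,z;a',z')$
has two blocks, with parameters $\vartheta$ and $\vartheta'$, and auxiliary
unknowns $h_1,\dots,h_q$. With
\[
y=\sum_{i<q}h_iy_i+z\,y_q,\qquad y'=\sum_{i<q}h_iy_i+z'y_q,
\]
it consists of the linear restrictions
\begin{gather}
h_1\ge\dots\ge h_q,\qquad h_q\ge z,\qquad h_q\ge z',\label{eqG1}\\
\lambda_i^\top\bigl(L(\vartheta)y+L(\vartheta')y'\bigr)\ge h_{i+1}\qquad(i<q),\label{eqG2}\\
\lambda_q^\top L(\vartheta)y\ge a,\qquad\lambda_q^\top L(\vartheta')y'\ge-a'.\label{eqG3}
\end{gather}

\begin{lemma}[Comparison of ratios]\label{lemGad}
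Let $a,z,a',z'\ge0$.
\begin{enumerate}[i)]
\item If $G(a,z;a',z')$ holds with $\|\vartheta\|,\|\vartheta'\|\le c_0$, then
$az'\le a'z$.
\item Suppose that $z,z'>0$, that $\Delta:=a'/z'-a/z>0$, and that
$a'/z'\le\min\{1,c_0/\|\vartheta^\circ\|\}$. Then $G(a,z;a',z')$ holds for some
$\vartheta,\vartheta'$ of norm at most $(a'/z')\|\vartheta^\circ\|$ and some $h$
with $0\le h_i\le(2q/\Delta)^{q-1}\max\{z,z'\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By triangularity, \eqref{eqG3} reads $\tau_q(\vartheta)z\ge a$ and
$\tau_q(\vartheta')z'\ge-a'$. Suppose that \eqref{eqG1} holds and that
$\|\vartheta\|,\|\vartheta'\|\le c_0$. Then triangularity and \eqref{eqc0} show
that the left side of \eqref{eqG2} equals
\begin{equation}\label{eqErr}
\bigl(\tau_i(\vartheta)+\tau_i(\vartheta')\bigr)h_i+\varrho_i,\qquad
|\varrho_i|\le h_{i+1}.
\end{equation}

For part i), the claim is clear if $z'=0$. If $z=0$, then $a=0$ by \eqref{eqG3}.
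So assume that $z,z'>0$, in which case every $h_i$ is positive. By \eqref{eqG2}
and \eqref{eqErr}, $\tau_i(\vartheta)+\tau_i(\vartheta')\ge0$ for all $i<q$.
Since the $\tau_i$ sum to zero, $\tau_q(\vartheta)+\tau_q(\vartheta')\le0$.
Therefore
\[
a/z\le\tau_q(\vartheta)\le-\tau_q(\vartheta')\le a'/z'.
\]

For part ii), take $\vartheta=(a/z)\vartheta^\circ$ and
$\vartheta'=-(a'/z')\vartheta^\circ$, so that \eqref{eqG3} holds with equality.
Let $h_q=\max\{z,z'\}$ and $h_i=2(q-1)h_{i+1}/\Delta$ for $i<q$. Since
$\Delta\le1$, \eqref{eqG1} holds. For $i<q$, we have
$\tau_i(\vartheta)+\tau_i(\vartheta')=\Delta/(q-1)$. So \eqref{eqErr} is at least
$2h_{i+1}-h_{i+1}$, which gives \eqref{eqG2}.
\end{proof}

\section{Auxiliary lemmas}

The first lemma is Theorem 2 of \citet{Ball}, with equal weights.

\begin{lemma}[Ball's plank theorem]\label{lemBall}
Let $\varphi_1,\dots,\varphi_\ell$ be nonzero linear functionals on a
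finite-dimensional real normed space, and let $s_1,\dots,s_\ell\in\R$. There is a
point $a$ of the closed unit ball with
$|\varphi_j(a)-s_j|\ge\|\varphi_j\|/\ell$ for every $j$, where $\|\varphi_j\|$ is
the dual norm.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemBench}]
The total variation distance between $\mathcal N(\theta,I/N)$ and
$\mathcal N(\theta',I/N)$ is at most
$\sqrt N\|\theta-\theta'\|/2\le\sqrt{kN}\|\theta-\theta'\|_*/2$. Taking the
infimum over $\theta'\in\Theta_0$ proves the first claim. For the second, let
$u<\omega(\theta,\epsilon)$. There is $\theta'$ with
$\|\theta'-\theta\|_*\le\epsilon$ and $U(\theta')>u$. Validity at $\theta'$ gives
$P_\theta(\bar U\ge u)\ge1-\alpha-\sqrt{kN}\epsilon/2$. Now let
$u\uparrow\omega(\theta,\epsilon)$.
\end{proof}

\end{document}
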